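# Principal Component Analysis based on an Arbitrary Norm: The Price of Nestedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In conventional principal component analysis (PCA), one ordered basis gives the best subspace of every dimension. The cost of keeping this property is studied when the error is the sum of distances in an arbitrary norm on $\mathbb R^d$. Let $\nu_m$ be the factor that the best ordered basis loses, on worst-case data, against the separately optimal subspaces of dimension at most $m$. Let $D_m$ be the largest Banach–Mazur distance between an $m$-dimensional subspace and Euclidean space. It is proven that, with absolute constants $c,C>0$,

$$c\,\max\Big\{\frac{D_m}{1+\ln m},\ D_m^{1/3}\Big\}\ \le\ \nu_m\ \le\ C\,D_m .$$

Thus a norm admits nested components with bounded loss if and only if it is rotation invariant up to a bounded factor and a linear change of coordinates. For L1-PCA the loss is $\Theta(\sqrt m)$, and in dimension at least $2m$ it remains of this order when 1.6 times as many components are allowed. For R1-PCA it is at most 4. For L1 dispersion maximization the corresponding loss is $\Theta(\sqrt{\log(m+1)})$.

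**Index Terms**

Principal component analysis, L1-norm, nested subspaces, rotational invariance, Banach–Mazur distance.

## I. Introduction

When the dimension of a dataset is reduced, the right number $m$ of features is seldom known beforehand. Conventional PCA lets the user postpone this choice, because its first $m$ components span an optimal subspace for every $m$. This is also what gives a meaning to "the second" or "the third" component.

Squared errors are sensitive to outliers, and several robust criteria have been proposed in their place. L1-PCA [2] minimizes the entrywise L1 error, and R1-PCA [3] minimizes the sum of Euclidean distances. In [1], Kwak objected that the former is not rotation invariant and that the solutions of the latter for different $m$ are not nested. He proposed to maximize the L1 dispersion (PCA-L1), noted that its solutions also change with $m$, and restored the ordering by a greedy search. The same difficulty is discussed in [4]. In [5] and [6], nestedness is imposed by optimizing over flags. However, we know of no determination of how much accuracy an ordered basis must give up under these criteria.

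For $k$-median clustering, the analogous loss is bounded by a constant through a doubling argument [7], [8]. For subspaces, the closest results compare just two dimensions. An example of Ostrovskii (see [9]) shows that the $k$-th Kolmogorov width of a set in $\ell_1^{3k}$ can grow by a factor of order $\sqrt k$ when the approximation is confined to a subspace containing the set. That example concerns the largest distance. For the summed L1 error, it is shown in [10] that confinement to the span of the data can cost a factor close to 2.

In this paper, the loss is bounded from both sides for every norm. The bounds show that, for error minimization, rotational invariance and nestedness are the same requirement up to constants and a choice of coordinates. The upper bound comes from an algorithm that merges given solutions for the individual dimensions by weighted least squares. For the three criteria considered in [1], the results are as follows.

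| Criterion | Worst-case loss of the best ordered basis over dimensions $1,\dots,m$ |
|---|---|
| L1-PCA | $\Theta(\sqrt m)$ |
| R1-PCA | at most 4 |
| PCA-L1 | $\Theta(\sqrt{\log (m+1)})$ |

The choice of levels in the algorithm follows [7], [8]. The lower bound starts from a two-scale construction in the spirit of [9]. It then uses ideas from the complemented subspace theorem [11], [12], from its eigenvalue form [13], and from the determinant description of weak Hilbert spaces [14].

Section II defines the loss. Section III gives the algorithm and proves both bounds. Section IV treats the three criteria, and Section V concludes.

## II. Problem formulation

Let $\mathcal X=(\mathbb R^d,\|\cdot\|)$ be a normed space with dual norm $\|\cdot\|_*$. The Euclidean norm is written $|\cdot|$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and its spectral, Frobenius and trace norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{tr}$. For a matrix $A$ with columns $a_i\in\mathcal X$, put

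$$S(A)=\sum_i\|a_i\|,\qquad N(A)=\Big(\sum_i\|a_i\|^2\Big)^{1/2}.$$

If the columns of $\Phi$ are linear functionals, $N(\Phi)$ is defined with the dual norm.

For data $X=[x_1,\dots,x_n]$ and a subspace $V$, the error and its optimal value are

$$E(V)=\sum_{i=1}^n\min_{v\in V}\|x_i-v\|,\qquad e_m=\min_{\dim V\le m}E(V)=\min_{\operatorname{rank}B\le m}S(X-B).\tag{1}$$

The L1-norm gives L1-PCA and the Euclidean norm gives R1-PCA. Adding the points $-x_i$ doubles all errors, so nothing below changes if the data must have zero mean.

An ordered basis $w_1,\dots,w_d$ defines a *flag* $V_0\subset V_1\subset\dots\subset V_d$, where $V_m=\operatorname{span}(w_1,\dots,w_m)$. Orthonormalizing the basis does not change the flag. For $1\le m\le d$, the *price of nestedness* $\nu_m$ is the least $\nu$ such that every dataset in $\mathcal X$ has a flag with

$$E(V_j)\le\nu\, e_j\qquad(0\le j\le m).\tag{2}$$

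Clearly $1\le\nu_1\le\nu_2\le\cdots$.

For a normed space $Y$, let $D(Y)$ be the least $D$ such that some inner product norm satisfies $|y|\le\|y\|\le D|y|$ on $Y$. Let $D_m$ be the maximum of $D(Y)$ over subspaces $Y\subset\mathcal X$ of dimension at most $m$. Thus $D_d$ measures how far the norm is from being rotation invariant in the best coordinates.

It is convenient to work with

$$\Delta_m=\sup\Big\{\sum_{j=1}^m\sigma_j(\Phi^TA):\ N(A)\le1,\ N(\Phi)\le1\Big\},$$

where $A$ and $\Phi$ may have any number of columns. This sequence is nondecreasing and satisfies $\Delta_{km}\le k\Delta_m$. Since $\|\Phi^TA\|_F\le1$, we have $1\le\Delta_m\le\sqrt m$. Since $N(AT)$ is the maximum of $\operatorname{tr}(\Phi^TAT)$ over $N(\Phi)\le1$,

$$N(AT)\le\Delta_m\|T\|_{op}\,N(A)\qquad\text{whenever }\operatorname{rank}T\le m.\tag{3}$$

The next lemma is a variant of known estimates with few vectors [17].

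*Lemma 1:* $D_m\le\Delta_m\le9D_m$. Moreover, there are $A$ and $\Phi$ with $m$ columns each such that $N(A),N(\Phi)\le1$ and $\|\Phi^TA\|_{tr}\ge\Delta_m/81$.

*Proof:* By the criterion of Lindenstrauss, Pełczyński and Kwapień [15, Ch. 2], $D(Y)$ is the least $K$ such that $N(AT)\le K\|T\|_{op}N(A)$ for all $T$ and all $A$ with columns in $Y$. If $\dim Y\le m$, then $A=A\Pi$ for an orthogonal projection $\Pi$ of rank at most $m$. Applying (3) to $\Pi T$ gives $D_m\le\Delta_m$.

Next let $N(A),N(\Phi)\le1$ and $K=\sum_{j\le m}\sigma_j(\Phi^TA)$. Let $U$ contain the $m$ leading left singular vectors of $\Phi^TA$, after padding $\Phi$ with zero columns if necessary. Put $v_l=(U^T\Phi^Ta_l,\|a_l\|)\in\mathbb R^{m+1}$. By [16], any finite family in $\mathbb R^{m+1}$ has weights $s_l\ge0$, at most $4(m+1)$ of them nonzero, with

$$\sum v_lv_l^T\preceq\sum s_lv_lv_l^T\preceq9\sum v_lv_l^T.$$

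Let $\tilde A$ have the columns $\sqrt{s_l}\,a_l$ with $s_l>0$. The last coordinate gives $N(\tilde A)\le3$. The other coordinates give $\|\Phi^T\tilde A\|_{tr}\ge\|U^T\Phi^TA\|_{tr}=K$.

Split $\tilde A$ into eight groups $A_g$ of at most $m$ columns. Then $\sum_g\|\Phi^TA_g\|_{tr}\ge K$ and $\sum_gN(A_g)\le\sqrt{72}$. Rescaling one group gives $A'$ with at most $m$ columns, $N(A')\le1$ and $\|\Phi^TA'\|_{tr}\ge K/\sqrt{72}$.

In the best Euclidean coordinates on the span of $A'$, the matrix $\Phi^TA'$ is a product of two matrices of Frobenius norms at most $D_m$ and $1$. Hence $K\le\sqrt{72}\,D_m\le 9D_m$. The last assertion follows by repeating the reduction for $\Phi$. ■

## III. Solution: Nested PCA for an arbitrary norm

### A. Algorithm: merging by weighted least squares

Suppose that approximations $B_0=0,B_1,\dots,B_d=X\ne0$ with $\operatorname{rank}B_m\le m$ are given, and put $c_m=S(X-B_m)$. They need not be optimal.

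A natural approach is to project each subspace into the next larger one. In a general norm each projection can amplify the error, and these factors multiply along the chain. The following algorithm instead projects the rows, in slowly changing Euclidean structures. The product of the projections is then a single matrix of small rank, and (3) is applied to it only once.

**(Algorithm: Nested PCA)**

1) *Levels:* Set $\tau_j=3^{-j}c_0$, $m_j=\min\{m:c_m\le\tau_j\}$ and $A_j=B_{m_j}$. Let $J$ be the first index with $A_J=X$.
2) *Initialization:* Set $Y_J=X$ and $q_J=(1/n,\dots,1/n)$.
3) *Reweighting and projection:* For $j=J-1,\dots,0$:

   a. Set $R_j=A_{j+1}-A_j$. Let $h_j$ be the vector of column norms of $R_j$ divided by $S(R_j)$. If $R_j=0$, take $h_j=q_{j+1}$.

   b. Set $q_j=(q_{j+1}+h_j)/2$.

   c. Let $\Pi_j$ project row vectors onto the row space of $A_j$, orthogonally for the inner product $\sum_iu_iv_i/q_j(i)$. Set $Y_j=Y_{j+1}\Pi_j$.
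4) *Output:* The column spaces of $Y_0,\dots,Y_J$ are nested. Extend a basis through them in this order, and then to $\mathbb R^d$.

*Theorem 1:* For every norm, the output flag satisfies $E(V_m)\le14\Delta_mc_m$ for all $1\le m\le d$. In particular, every dataset has one flag with

$$E(V_m)\le\min\{14\sqrt m,\ 126D_m\}\,e_m\qquad(1\le m\le d).\tag{4}$$

*Proof:* Since $\operatorname{rank}Y_j\le m_j$, the columns of $Y_j$ lie in $V_{m_j}$. The claim is immediate if $m\ge m_J$ or $c_m>c_0$. Otherwise there is $j<J$ with $\tau_{j+1}<c_m\le\tau_j$. Then $m_j\le m$, and

$$E(V_m)\le S(X-Y_j)\le\tau_j+S(Y_j-A_j).$$

Because $A_j\Pi_j=A_j$, we have $Y_j-A_j=(Y_{j+1}-A_{j+1}+R_j)\Pi_j$. Therefore

$$Y_j-A_j=\sum_{l=j}^{J-1}R_l\Pi_l\Pi_{l-1}\cdots\Pi_j.$$

Let $Q_l=\operatorname{diag}(q_l)^{1/2}$. Each $Q_l\Pi_lQ_l^{-1}$ is an ordinary orthogonal projection, and $\|Q_lQ_{l-1}^{-1}\|_{op}\le\sqrt2$ by Step 3b. Hence

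$$T_l=Q_l\Pi_l\cdots\Pi_jQ_j^{-1}$$

has spectral norm at most $2^{(l-j)/2}$. Its rank is at most $m$, because it contains the factor $\Pi_j$.

Since $q_l\ge h_l/2$, we have $N(R_lQ_l^{-1})\le\sqrt2\,S(R_l)\le\frac{4\sqrt2}3\tau_l$. The Cauchy–Schwarz inequality with $\sum_iq_j(i)=1$, followed by (3), gives

$$S(R_l\Pi_l\cdots\Pi_j)\le N(R_lQ_l^{-1}T_l)\le\frac{4\sqrt2}3\Big(\frac{\sqrt2}3\Big)^{l-j}\Delta_m\tau_j .$$

Summing over $l$ yields $S(Y_j-A_j)\le3.6\Delta_m\tau_j$. As $\tau_j<3c_m$ and $\Delta_m\ge1$, we obtain $E(V_m)\le14\Delta_mc_m$. Optimal inputs and Lemma 1 give (4). ■

The algorithm solves $O(1+\log(c_0/c_{\min}))$ weighted least squares problems, where $c_{\min}$ is the smallest positive $c_m$. It uses the norm only to evaluate lengths of columns.

### B. Good flags give bounded projections

Let $\lambda(Y)$ be the least $\lambda$ such that every subspace of $Y$ is the range of a linear projection of norm at most $\lambda$. A projection onto $F$ restricts to any subspace containing $F$, and it descends to the quotient by any subspace of $F$. Hence $\lambda$ does not increase on passing to subspaces or quotients.

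*Lemma 2:* If $G\subset H\subset\mathcal X$, $\dim H\le m$ and $\dim(H/G)\le\dim G$, then $\lambda(H/G)\le\nu_m$.

*Proof:* Let $G\subset F\subset H$ and $k=\dim G$. We look for a projection onto $F/G$. Write $F=G\oplus F'$ and $H=F\oplus C$. Choose an injective linear map $\iota:C\to G$ and write $G=\iota(C)\oplus G'$.

Take any finite family $y_i=g_i+f_i+u_i$ spanning $H$, decomposed along $G\oplus F'\oplus C$. For large $t$, consider the dataset consisting of

$$x_i=g_i+f_i+t\,\iota(u_i)$$

and $t$ times a basis of $G'$. It spans $F$, so any flag satisfying (2) has $V_{\dim F}=F$. The $k$-dimensional subspace $G'+\{t\iota(u)-u:u\in C\}$ is within distance $\|y_i\|$ of $x_i$. Hence there is a $k$-dimensional subspace $V^t\subset F$ with

$$E(V^t)\le\nu_m\sum_i\|y_i\|.$$

This bound does not depend on $t$. The data divided by $t$ converge to vectors spanning $G$, so $V^t\to G$. For large $t$, therefore, $V^t$ is the graph of a linear map $L_t:G\to F'$, and $L_t\to0$.

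Let $z_i+L_tz_i$ be a nearest point to $x_i$ in $V^t$. The residual is bounded, and so is its $G$-component. Thus $z_i=t\iota(u_i)+O(1)$. Modulo $G$, the residual equals $f_i-tL_t\iota(u_i)+o(1)$. The map $g+f+u\mapsto f-tL_t\iota(u)$ induces a projection of $H/G$ onto $F/G$. Writing $\bar y_i$ for the class of $y_i$, we conclude that

$$\inf_P\sum_i\|P\bar y_i\|\le\nu_m\sum_i\|y_i\|,$$

where $P$ ranges over these projections. By choosing representatives of least norm and adding an arbitrarily short basis of $H$, we get $\inf_P\sum_i\|P\bar y_i\|\le\nu_m\sum_i\|\bar y_i\|$ for every finite family in $H/G$.

Let $\mathcal N$ be a finite $\eta$-net of the unit sphere of $H/G$. The function $\sum_{y\in\mathcal N}p_y\|Py\|$ is convex in $P$ and linear in the probability vector $p$. The minimax theorem gives $\inf_P\max_{y\in\mathcal N}\|Py\|\le\nu_m$, and hence $\inf_P\|P\|\le\nu_m/(1-\eta)$. Let $\eta\to0$. The infimum is attained because the projections onto $F/G$ form a closed set. ■

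*Lemma 3:* Let $a_1,\dots,a_r\in Y$ and $\varphi_1,\dots,\varphi_r\in Y^*$. The eigenvalues $\mu_1,\dots,\mu_r$ of $M=(\varphi_k(a_l))$ satisfy

$$\sum_l|\operatorname{Re}\mu_l|\le2\lambda(Y)\sum_l\|\varphi_l\|_*\|a_l\|.\tag{5}$$

If $Y=\mathcal X$, $2r\le d$, and all vectors and functionals have norm at most 1, then

$$\sum_l|\operatorname{Re}\mu_l|\le2r\,\nu_{2r}.\tag{6}$$

*Proof:* The operator $T=\sum_l\varphi_l(\cdot)a_l$ has the same nonzero eigenvalues as $M$. Let $F$ be its real invariant subspace belonging to the eigenvalues with positive real part, and let $P$ project onto $F$ with $\|P\|\le\lambda(Y)$. The operator $TP$ maps into $F$ and agrees with $T$ there. Hence

$$\sum_{\operatorname{Re}\mu_l>0}\operatorname{Re}\mu_l=\operatorname{tr}(TP)=\sum_l\varphi_l(Pa_l)\le\lambda(Y)\sum_l\|\varphi_l\|_*\|a_l\|.$$

The same argument for $-T$ gives (5).

For (6), choose $H$ of dimension $2r$ containing all $a_l$, and $G\subset H$ of dimension $r$ on which all $\varphi_k$ vanish. Apply (5) in $H/G$ and use Lemma 2. ■

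### C. Lower bound for every norm

*Theorem 2:* There is an absolute constant $C$ such that, for every norm on $\mathbb R^d$ and every $1\le m\le d$,

$$D_m\le C\sum_{j=1}^m\frac{\nu_j}j\le C(1+\ln m)\,\nu_m\tag{7}$$

and

$$D_m\le C\,\nu_m^3.\tag{8}$$

*Proof:* Let $\Gamma_r$ be the maximum of $|\det(\varphi_k(a_l))_{k,l\le s}|^{1/s}$ over $1\le s\le r$ and over vectors and functionals of norm at most 1. The first step is to prove

$$\Gamma_r\le128\,\nu_{2r}\qquad(2r\le d).\tag{9}$$

A large determinant gives large eigenvalues, but (6) sees only their real parts. We choose signs that move the eigenvalues away from the imaginary axis.

Let $M$, of order $s$, attain $\rho=\Gamma_r\ge1$. For $\epsilon\in\{\pm1\}^s$ put

$$p_\epsilon(z)=\det(zI-M\operatorname{diag}(\epsilon))=\sum_{K\subset\{1,\dots,s\}}(-1)^{|K|}z^{s-|K|}\det(M_{KK})\prod_{l\in K}\epsilon_l.$$

By the orthogonality of the sign products, the average of $|p_\epsilon(z)|^2$ over $\epsilon$ depends only on $|z|$. Hence for some $\epsilon$ the value $|p_\epsilon(\mathrm i\rho)|^2$ is at least the mean of $|p_\epsilon|^2$ on the circle $|z|=\rho$. Let $\mu_l$ be the roots of this polynomial. Jensen's inequality and Jensen's formula give the first inequality below, and $|\det M_{KK}|\le\rho^{|K|}$ gives the second:

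$$\prod_l\max(\rho,|\mu_l|)\le|p_\epsilon(\mathrm i\rho)|\le(2\rho)^s.\tag{10}$$

Put $\zeta_l=\mu_l/\rho$ if $|\mu_l|\le\rho$, and $\zeta_l=\rho/\mu_l$ otherwise. Since $\prod|\mu_l|=\rho^s$, (10) gives $\prod|\zeta_l|\ge4^{-s}$. By the arithmetic–geometric mean inequality, $\sum|\zeta_l|^2\ge s/16$.

The polynomial is real, so $|p_\epsilon(\mathrm i\rho)|^2=\prod|\rho^2+\mu_l^2|$. The first inequality of (10) therefore says that $\sum\ln|1+\zeta_l^2|\ge0$. For $|\zeta|\le1$,

$$\ln|1+\zeta^2|\le\operatorname{Re}(\zeta^2)+\tfrac12|\zeta|^4\le2(\operatorname{Re}\zeta)^2-\tfrac12|\zeta|^2.$$

Thus $\sum(\operatorname{Re}\zeta_l)^2\ge s/64$. In both cases of the definition, $|\operatorname{Re}\mu_l|\ge\rho|\operatorname{Re}\zeta_l|\ge\rho(\operatorname{Re}\zeta_l)^2$. Applying (6) to the vectors $\epsilon_la_l$ gives $\rho s/64\le2s\nu_{2s}$, which proves (9).

*Proof of (7).* Let $N(A),N(\Phi)\le1$. The minor of $\Phi^TA$ on index sets $K,L$ of size $j$ is at most $\Gamma_j^j\prod_{k\in K}\|\varphi_k\|_*\prod_{l\in L}\|a_l\|$ in absolute value. The squares of these minors thus sum to at most $\Gamma_j^{2j}/(j!)^2$. By the Cauchy–Binet formula, the sum is at least $\sigma_j^{2j}$. Hence $\sigma_j\le3\Gamma_j/j$.

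For $2\le j\le m$, (9) now gives $\sigma_j\le\sigma_{\lfloor j/2\rfloor}\le1152\,\nu_j/j$. Also $\sigma_1\le1\le\nu_1$. Summing over $j$ and using $D_m\le\Delta_m$ proves (7).

*Proof of (8).* We may assume $m\ge8$, since $D_m\le\sqrt m$. Put $s=\lfloor m/8\rfloor$ and $\nu=\nu_m$. Take $A$ and $\Phi$ with $s$ columns each from Lemma 1, and put $M=\Phi^TA$ and $\delta=\|M\|_{tr}$. Then

$$D_m\le\Delta_m\le15\Delta_s\le1215\,\delta.$$

We bound $\delta$ by turning the singular values of $M$ into eigenvalues.

Choose $H$ of dimension $8s$ containing all $a_l$, and $G\subset H$ of dimension $4s$ on which all $\varphi_k$ vanish. By Lemma 2, $Y=H/G$ has $\lambda(Y)\le\nu$. Let $Y_0$ be the span of the images of the $a_l$, and let $P$ project onto $Y_0$ with $\|P\|\le\nu$. The common kernel $Z_0$ of $P$ and the $\varphi_k$ has dimension at least $2s$.

Milman's theorem [18] states that every finite-dimensional normed space $Z_0$ has subspaces $Z_2\subset Z_1$ with $\dim(Z_1/Z_2)\ge\frac12\dim Z_0$ and $D(Z_1/Z_2)\le C_0$, where $C_0$ is absolute. Put $Y'=(Y_0+Z_1)/Z_2$ and $Z'=Z_1/Z_2$. Then $\lambda(Y')\le\nu$. The $a_l$ and $\varphi_k$ pass to $Y'$ with no increase of norm, and the $\varphi_k$ vanish on $Z'$. The map $I-P$ induces a projection of $Y'$ onto $Z'$ which has norm at most $2\nu$ and annihilates the $a_l$.

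By the singular value decomposition, $M^T=\Psi^TZ$ for two $s\times s$ matrices of Frobenius norm $\sqrt\delta$. Using the Euclidean structure of $Z'$, regard the columns of $Z$ as vectors in $Z'$ and those of $\Psi$ as functionals on $Z'$. Extend the functionals to $Y'$ through the above projection. Then $N(Z)N(\Psi)\le2C_0\nu\delta$. After reciprocal rescaling, both factors are at most $(2C_0\nu\delta)^{1/2}$. Now

$$[\Phi\ \ \Psi]^T[Z\ \ A]=\begin{bmatrix}0&M\\ M^T&0\end{bmatrix}$$

has the eigenvalues $\pm\sigma_j(M)$. By (5) and the Cauchy–Schwarz inequality,

$$\delta\le\nu\big(N(\Phi)N(Z)+N(\Psi)N(A)\big)\le2\nu(2C_0\nu\delta)^{1/2}.$$

Therefore $\delta\le8C_0\nu^3$, which proves (8). ■

*Corollary 1:* Fix $\alpha\ge0$ and any family of finite-dimensional real normed spaces. Then $\nu_m=O(m^\alpha)$ uniformly over the family if and only if $D_m=O(m^\alpha)$ uniformly over the family.

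*Proof:* One direction is (4). The other is (7) when $\alpha>0$ and (8) when $\alpha=0$. ■

## IV. Results for the robust criteria

### A. L1-PCA and other Lp errors

*Theorem 3:* Let $\mathcal X=\ell_p^d$ with $1\le p\le\infty$, and put $\alpha=|1/p-1/2|$. Then $m^\alpha/4\le\nu_m\le126\,m^\alpha$ for $1\le m\le d$. For L1-PCA,

$$\tfrac14\sqrt m\le\nu_m\le14\sqrt m.$$

*Proof:* Every $m$-dimensional subspace $Y$ of $\ell_p^d$ has $D(Y)\le m^\alpha$ [19], so the upper bounds follow from (4).

For $m\ge2$, choose a power of two $r$ with $m/4<r\le m/2$. The Sylvester–Hadamard matrix of order $r$ is symmetric and has eigenvalues $\pm\sqrt r$. If $p\le2$, let the $a_l$ be coordinate vectors and let the $\varphi_k$ be the rows of this matrix, normalized in the dual norm. If $p\ge2$, let the $a_l$ be its normalized columns and let the $\varphi_k$ be coordinate functionals. In both cases $(\varphi_k(a_l))$ has eigenvalues $\pm r^\alpha$. By (6), $\nu_m\ge r^\alpha/2\ge m^\alpha/4$. ■

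### B. L1-PCA with additional components

The loss disappears if four times as many components may be used. Indeed, list bases of optimal subspaces of dimensions $1,2,4,\dots$ and discard dependent vectors. Then $E(V_{\min(4m,d)})\le e_m$ in any norm. A smaller allowance, however, need not change the order of the loss.

*Theorem 4:* Let $1\le\kappa<(1+\sqrt5)/2$. There is $\eta>0$ such that, for all sufficiently large $r$, some set of $r$ points in $\ell_1^{2r}$ has the following property. Every flag satisfies $E(V_{\lfloor\kappa m\rfloor})>\eta\sqrt r\,e_m$ for some $m\le r$. The same holds in every larger ambient dimension.

*Proof:* Choose $\beta$ with $\kappa-1<\beta<1/\kappa$ and put $k=\lfloor\beta r\rfloor$. For some $\delta>0$ and all large $r$, both $r-\kappa k$ and $k-(\kappa-1)r$ are at least $\delta r$. Let $U$ be a $k\times r$ matrix with orthonormal rows and kernel $F$, to be chosen below. Take

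$$X=\begin{bmatrix}tU\\ I_r\\ 0\end{bmatrix},$$

so that $e_r=0$ and $e_k\le r$.

Suppose that the conclusion fails for arbitrarily large $t$. Then $V_{\lfloor\kappa r\rfloor}$ contains the data, and the residual matrix for $V_{\lfloor\kappa k\rfloor}$ has entrywise L1-norm at most $\eta r^{3/2}$. Let $R_0$ and $R$ be its first two blocks. The data minus the residuals lie in the smaller subspace, while the data and the residuals both lie in the larger one. Hence

$$\operatorname{rank}\begin{bmatrix}U-R_0/t\\ I-R\end{bmatrix}\le\kappa k,\qquad\operatorname{rank}\begin{bmatrix}U&R_0/t\\ I&R\end{bmatrix}\le\kappa r.$$

Let $t\to\infty$ along a subsequence on which $R$ converges. The rank bounds persist, and the second becomes $\operatorname{rank}(UR)\le(\kappa-1)r$. We obtain an $r\times r$ matrix $R$ with

$$\sum_{i,j}|R_{ij}|\le\eta r^{3/2},\qquad\dim\big(F\cap\ker(I-R)\big)\ge\delta r,\qquad\dim\big(F^\perp\cap\ker R^T\big)\ge\delta r.\tag{11}$$

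We show that, with high probability, a uniformly random $F$ admits no such $R$. The net argument follows the method of Gluskin [20].

Round each entry of $R$ toward zero to a multiple of $\eta/\sqrt r$, obtaining $R'$. The matrix $\sqrt rR'/\eta$ has $r^2$ integer entries whose absolute values sum to at most $r^2$. So there are at most $8^{r^2}$ choices of $R'$.

Since $\|R-R'\|_F^2\le\eta^2r$, at most $\delta r/2$ singular values of $R-R'$ exceed $\theta=\eta\sqrt{2/\delta}$. Put $j=\lceil\delta r/2\rceil$. By (11), $F$ has a $j$-dimensional subspace on which $|(I-R')v|\le\theta|v|$, and $F^\perp$ has one on which $|R'^Tv|\le\theta|v|$.

Let $T_1$ and $T_2$ be spanned by the right singular vectors of $I-R'$ and of $R'^T$, respectively, with singular values at most $1/3$. A common unit vector $v$ would give $1=v^T(I-R')v+v^TR'v\le2/3$. Hence $\dim T_1\le k$ or $\dim T_2\le r-k$.

In the first case, enlarge $T_1$ to dimension $k$ in a way that depends only on $R'$. Then $F$ has a $j$-dimensional subspace whose unit vectors are within Euclidean distance $3\theta$ of $T_1$. Represent $F$ as the range of a standard Gaussian $r\times(r-k)$ matrix $\Theta$. Outside one event of probability at most $\exp(-r/2)$, we have $\|\Theta\|_{op}\le3\sqrt r$. The projection of $\Theta$ onto $T_1^\perp$ is a square standard Gaussian matrix, and it must then have $j$ singular values at most $9\theta\sqrt r$.

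By [21], the $j$-th smallest singular value of a standard Gaussian matrix of order $n$ is at most $\varepsilon j/\sqrt n$ with probability at most $(C_1\varepsilon)^{j^2}$, where $C_1$ is absolute. Here we may take $\varepsilon=18\theta/\delta$. If $\eta$ is small enough in terms of $\delta$, this probability is at most $16^{-r^2}$.

The second case is identical, with $F^\perp$ and $T_2$. By the union bound over $R'$, (11) is solvable with probability at most $2(2^{-r^2}+\exp(-r/2))<1$. For any other $F$, every sufficiently large $t$ gives the required dataset. ■

For $\kappa=1$, the proof also shows that confining a rank-$k$ L1 approximation to the span of the data can cost a factor $\Omega(\sqrt k)$, compared with the factor close to 2 in [10].

### C. R1-PCA

For the Euclidean norm, the argument of [7], [8] applies directly and improves the constant of Theorem 1.

*Theorem 5:* For R1-PCA, every dataset has a flag with $E(V_m)\le4e_m$ for all $m$.

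*Proof:* Put $\tau_j=2^{-j}e_0$ and $m_j=\min\{m:e_m\le\tau_j\}$. Let $U_j$ be an optimal subspace of dimension $m_j$, and choose $J$ with $E(U_J)=0$. Set $F_J=U_J$ and $F_j=PU_j$, where $P$ is the orthogonal projection onto $F_{j+1}$. For $u\in U_j$,

$$|x-Pu|\le|x-Px|+|x-u|.$$

Hence $E(F_j)\le E(F_{j+1})+\tau_j$, and so $E(F_j)\le2\tau_j$. Extend the $F_j$ to a flag. If $m\ge m_J$, its error is zero. Otherwise $\tau_{j+1}<e_m\le\tau_j$ for some $j<J$. Then $F_j\subset V_m$ and $E(V_m)\le2\tau_j\le4e_m$. ■

### D. PCA-L1

The criterion proposed in [1] is not of the form (1). Put $f(w)=\sum_i|w^Tx_i|$, and let $g_j$ be the maximum of $\sum_{k\le j}f(w_k)$ over orthonormal $w_1,\dots,w_j$. Let $\gamma_m$ be the least $\gamma$ such that every dataset in $\mathbb R^d$ has one orthonormal sequence with $g_j\le\gamma\sum_{k\le j}f(w_k)$ for all $j\le m$.

*Theorem 6:* For $1\le m\le d$,

$$\tfrac12\sqrt{\ln(m+1)}\le\gamma_m\le12\sqrt{\log_2(m+1)}.$$

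*Proof:* For the lower bound, take the data $\pm x$ with $|x|=1$, so that $g_j=2\sqrt j$. For a sequence achieving $\gamma_m$, the numbers $u_k=|w_k^Tx|$ satisfy $\sum u_k^2\le1$ and $\sum_{k\le j}u_k\ge\sqrt j/\gamma_m$. The sequence $b_k=\sqrt k-\sqrt{k-1}$, $k\le m$, is positive and decreasing. Summation by parts gives $|b|\ge\sum u_kb_k\ge|b|^2/\gamma_m$. Thus

$$\gamma_m^2\ge|b|^2\ge\sum_{k\le m}\frac1{4k}\ge\tfrac14\ln(m+1).$$

For the upper bound, note that $g_j/j$ is nonincreasing, since the worst vector of a solution can be dropped. This settles $m\le2$. For $m\ge3$, let $L$ be the largest integer with $3(2^L-1)\le m$, and put $s=2^L-1$. Let $W_l$ be an optimal solution with $2^l$ columns, and put

$$A=L^{-1/2}[W_0,\dots,W_{L-1}].$$

Then $AA^T\preceq I$. For each column $a_k$, the vector $y_k=\sum_i\operatorname{sign}(a_k^Tx_i)\,x_i$ satisfies $y_k^Ta_k=f(a_k)$ and $y_k^Tw\le f(w)$ for all $w$. Since $d\ge3s$, there is a matrix $O$ with $s$ orthonormal columns orthogonal to all $a_k$ and $y_k$. The matrix

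$$W=A+O(I-A^TA)^{1/2}$$

has orthonormal columns, and $f(w_k)\ge y_k^Tw_k=f(a_k)$. Extend it to $m$ orthonormal columns.

Given $j\le m$, let $l$ be largest with $2^{l+1}-1\le\min(j,s)$. The first $j$ columns include the whole block coming from $W_l$, and $2^l\le j\le12\cdot2^l$. Hence $\sum_{k\le j}f(w_k)\ge g_{2^l}/\sqrt L\ge g_j/(12\sqrt L)$. ■

## V. Conclusion

When distances are summed, the accuracy lost by ordering principal components is governed by the distance of the norm from a Euclidean norm. The two quantities are bounded together and obey the same polynomial growth bounds. Of the criteria compared in [1], R1-PCA can be nested at a constant loss and PCA-L1 at a loss of order $\sqrt{\log(m+1)}$, while L1-PCA requires a loss of order $\sqrt m$.

These are worst-case statements, and they do not address the cost of solving the problem for a single $m$. Two questions are left open: whether $\nu_m$ and $D_m$ agree up to a constant factor for every norm, and which allowance $\kappa$ between $(1+\sqrt5)/2$ and 4 first makes the loss of L1-PCA bounded.
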